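# Bounding the AUC of a Discriminative Keyword Spotter by One Integral

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Keshet, Grangier and Bengio, which bounds the cumulative area under the ROC curve of their keyword spotter. Earlier proofs analyze each update as a jump and must then cancel a second-order term. Here the update is treated as a continuous motion, and no such term arises. One derivative bounds the total area under the graph of the loss, and each ranking error takes up a fixed share of that area. The argument uses no auxiliary lemma. It proves the theorem as stated, with a bound smaller by a factor of $2C$ and without the hypothesis on the norm of the features. It also bounds the errors made before each update. The companion generalization theorem is shown to be false as printed, and a corrected form is proved.

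*Key words:* keyword spotting, area under the ROC curve, passive-aggressive algorithms, mistake bounds, gradient flow

## 1 Introduction

A keyword spotter scores an utterance by how likely it is to contain a given word. The area under its ROC curve (AUC) is the probability that an utterance containing the word outscores one that does not. Keshet et al. (2009) train a spotter in one pass over such pairs of utterances. Their main result, Theorem 1 of that paper, states that the cumulative AUC of the training run is high whenever some short weight vector has a small hinge loss.

Their proof takes its central inequality from Crammer et al. (2006). This paper proves the theorem from the definitions, by differentiating a squared distance along the path of the weight vector.

Section 2 states the problem. Section 3 describes the approach, Section 4 compares it with earlier proofs, and Section 5 summarizes. Appendix A contains the theorems and their complete proofs. Appendix B gives the counterexample to the printed generalization bound.

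**Related Work.** The training rule is the passive-aggressive update PA-I of Crammer et al. (2006). Their Lemma 1 and Theorem 4 form the closest earlier proof, and the simplest one known to us. Like ours, it tracks the squared distance to a competitor, a device familiar from the analysis of the Perceptron.

A second family of proofs uses convex duality. Shalev-Shwartz and Singer (2007) count mistakes through the increase of a dual objective. Orabona et al. (2015) obtain refined bounds for PA-I from a general lemma on mirror descent. A third family regards the update as a proximal step (Campolongo and Orabona, 2020; Cesari and Colomboni, 2026).

Two ideas used below are borrowed. Karampatziakis and Langford (2011) observed that, for the hinge loss, the proximal update coincides with gradient flow. Their regret theorem concerns the squared loss, and Chen and Orabona (2023) analyze such flow updates for smooth losses through convex conjugates. It is also known that regret bounds in continuous time have no second-order term. Kwon and Mertikopoulos (2017) develop this point, and pay a comparison term to return to discrete time. Our contribution is to combine the two ideas and read the number of errors directly from the area under the loss.

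## 2 Problem Setting

Let $\boldsymbol\phi(\bar{\mathbf x},\bar p,\bar s)\in\mathbb R^n$ be the feature vector of an utterance $\bar{\mathbf x}$, a keyword $\bar p$, and one of finitely many time spans $\bar s$. A weight vector $\mathbf w$ defines the spotter
$$f_{\mathbf w}(\bar{\mathbf x},\bar p)=\max_{\bar s}\ \mathbf w\cdot\boldsymbol\phi(\bar{\mathbf x},\bar p,\bar s).$$
The training set $\mathcal S$ consists of $m$ examples $(\bar p_i,\bar{\mathbf x}_i^+,\bar{\mathbf x}_i^-,\bar s_i^+)$. The keyword $\bar p_i$ occurs in $\bar{\mathbf x}_i^+$ with time span $\bar s_i^+$ and is absent from $\bar{\mathbf x}_i^-$. Writing $[a]_+=\max\{a,0\}$, the loss on example $i$ is
$$\ell_i(\mathbf w)=\big[1-\mathbf w\cdot\boldsymbol\phi(\bar{\mathbf x}_i^+,\bar p_i,\bar s_i^+)+f_{\mathbf w}(\bar{\mathbf x}_i^-,\bar p_i)\big]_+ .$$

The algorithm has a parameter $C>0$ and starts from $\mathbf w_0=\mathbf 0$. In round $i$ it picks a span $\bar s_i^-$ attaining the maximum in $f_{\mathbf w_{i-1}}(\bar{\mathbf x}_i^-,\bar p_i)$, forms
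$$\Delta\boldsymbol\phi_i=\boldsymbol\phi(\bar{\mathbf x}_i^+,\bar p_i,\bar s_i^+)-\boldsymbol\phi(\bar{\mathbf x}_i^-,\bar p_i,\bar s_i^-),$$
and sets
$$\mathbf w_i=\mathbf w_{i-1}+\alpha_i\Delta\boldsymbol\phi_i,\qquad \alpha_i=\min\left\{C,\ \frac{[1-\mathbf w_{i-1}\cdot\Delta\boldsymbol\phi_i]_+}{\|\Delta\boldsymbol\phi_i\|^2}\right\}.\tag{1}$$
If $\Delta\boldsymbol\phi_i=\mathbf 0$, the value of $\alpha_i$ is immaterial and we take $\alpha_i=C$. We call $\mathbf w\cdot\Delta\boldsymbol\phi_i$ the *margin* of $\mathbf w$ in round $i$. Since $f_{\mathbf w}$ is a maximum over all spans,
$$\mathbf w\cdot\Delta\boldsymbol\phi_i\ \ge\ 1-\ell_i(\mathbf w)\qquad\text{for every }\mathbf w.\tag{2}$$

Define the cumulative AUC and the cost of a competitor $\mathbf w^\star$ by
$$\hat A_{\rm train}=\frac1m\sum_{i=1}^m\mathbb 1_{\{\mathbf w_i\cdot\Delta\boldsymbol\phi_i\ge0\}},\qquad B(\mathbf w^\star)=\|\mathbf w^\star\|^2+2C\sum_{i=1}^m\ell_i(\mathbf w^\star).$$
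Theorem 1 of Keshet et al. (2009) states that if $C\ge1$ and $\|\boldsymbol\phi\|\le1/\sqrt2$ everywhere, then for any $\mathbf w^\star$ chosen in hindsight,
$$1-\hat A_{\rm train}\ \le\ B(\mathbf w^\star)/m.\tag{3}$$

The definition of $\hat A_{\rm train}$ tests each example *after* its update. The original proof instead counts the errors made *before* the update,
$$M=\big|\{i:\ \mathbf w_{i-1}\cdot\Delta\boldsymbol\phi_i\le0\}\big|,$$
and derives $M\le B(\mathbf w^\star)$ from $\|\Delta\boldsymbol\phi_i\|\le1$. In general the stated hypothesis gives only $\|\Delta\boldsymbol\phi_i\|\le\sqrt2$. To cover both readings, we prove Eq. (3) and also bound $M$ under an arbitrary bound on $\|\Delta\boldsymbol\phi_i\|$.

## 3 A Continuous-Time Approach

Give each round $C$ units of time. Eq. (1) then has a simple meaning: *move with velocity $\Delta\boldsymbol\phi_i$ as long as the margin is below 1, and otherwise stand still.*

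During this motion, half the squared distance to $\mathbf w^\star$ changes at a rate no greater than the loss of $\mathbf w^\star$ minus the current loss. The squared distance starts at $\|\mathbf w^\star\|^2$ and cannot become negative. Hence the area under the graph of the current loss, over the whole run, is at most $B(\mathbf w^\star)/2$.

A round that ends in error contains a rectangle of height 1 under this graph. A round that begins in error contains a triangle of height 1. Counting these shapes gives both bounds.

## 4 Simplicity and Scope

The proof of Crammer et al. (2006), which Keshet et al. follow, first expands and telescopes squared distances to obtain the lemma
$$\sum_{i=1}^m\alpha_i\Big(2\ell_i(\mathbf w_{i-1})-\alpha_i\|\Delta\boldsymbol\phi_i\|^2-2\ell_i(\mathbf w^\star)\Big)\le\|\mathbf w^\star\|^2 .$$
It then estimates the step size three times, once for each term:

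- $\alpha_i\ell_i(\mathbf w_{i-1})$ is bounded from below on an error;
- $\alpha_i\|\Delta\boldsymbol\phi_i\|^2\le\ell_i(\mathbf w_{i-1})$ cancels the second-order term against half of the first term;
- $\alpha_i\le C$ controls the loss of the competitor.

The dual proof replaces the lemma by weak duality, but still has to bound a quadratic in $\alpha_i$ from below.

In our proof the step size appears only in the description of the path. There is no lemma, dual problem or second-order term, and the proof of Eq. (3) makes no estimate of $\|\Delta\boldsymbol\phi_i\|$. The constants also acquire a meaning: $C$ is the length of a round, and the factor 2 in the bound on the loss comes from the area of a triangle.

The proofs are related. The area in round $i$ equals $\alpha_i\ell_i(\mathbf w_{i-1})-\frac12\alpha_i^2\|\Delta\boldsymbol\phi_i\|^2$, which is the quantity that the earlier proofs manipulate. Our saving is that it never has to be computed. We claim novelty for the argument and not for the inequalities. The bound on $M$ has the constants of Theorem 4 of Crammer et al., and the sharpened form of Eq. (3) can also be derived from the standard inequality for proximal steps.

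## 5 Summary

The cumulative AUC bound of Keshet et al. (2009) follows from one derivative and the area of a rectangle. Replacing the rectangle by a triangle bounds the errors made before the updates, and a standard conversion turns that bound into a guarantee on unseen data.

## A Theoretical Analysis

The first theorem contains the main result. For $C\ge1$, part (a) implies Eq. (3). For $C\ge1$ and $R=1$, part (b) is the inequality $M\le B(\mathbf w^\star)$ of the original proof.

**Theorem 1** *For every training set, every $C>0$ and every $\mathbf w^\star\in\mathbb R^n$, the following hold.*

*(a) With no assumption on the features,*
$$1-\hat A_{\rm train}\ \le\ \frac{B(\mathbf w^\star)}{2Cm}.$$

*(b) If $\|\Delta\boldsymbol\phi_i\|\le R$ for all $i$, then $M\le\kappa B(\mathbf w^\star)$, where $\kappa=\max\{R^2,1/C\}$.*

**Proof** In round $i$, for $0\le t\le C$, put
$$\mathbf w(t)=\mathbf w_{i-1}+\min\{t,\alpha_i\}\,\Delta\boldsymbol\phi_i,\qquad h_i(t)=[1-\mathbf w(t)\cdot\Delta\boldsymbol\phi_i]_+ .$$
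This path runs from $\mathbf w_{i-1}$ to $\mathbf w_i$, and $h_i$ is non-increasing. By Eq. (1), $h_i(t)>0$ for $t<\alpha_i$ and $h_i(t)=0$ for $t>\alpha_i$. For $t<\alpha_i$, Eq. (2) gives
$$\frac{d}{dt}\,\frac12\|\mathbf w(t)-\mathbf w^\star\|^2=\mathbf w(t)\cdot\Delta\boldsymbol\phi_i-\mathbf w^\star\cdot\Delta\boldsymbol\phi_i\ \le\ \ell_i(\mathbf w^\star)-h_i(t).$$
For $t>\alpha_i$ the derivative and $h_i(t)$ both vanish, so the derivative obeys the same upper bound. Integrating through all the rounds, starting from $\mathbf w_0=\mathbf 0$, and dropping the final squared distance, we get
$$\sum_{i=1}^m\int_0^C h_i(t)\,dt\ \le\ \frac12B(\mathbf w^\star).$$

(a) If $\mathbf w_i\cdot\Delta\boldsymbol\phi_i<0$, then $h_i(t)\ge h_i(C)>1$ throughout the round, so its integral is at least $C$. There are $m(1-\hat A_{\rm train})$ such rounds.

(b) If $\mathbf w_{i-1}\cdot\Delta\boldsymbol\phi_i\le0$, then $h_i(t)\ge1-\kappa t$ on $[0,1/\kappa]\subseteq[0,C]$, so its integral is at least $1/(2\kappa)$. There are $M$ such rounds. $\square$

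The second theorem concerns unseen data. For a distribution $Q$ on examples, let
$$\operatorname{risk}(\mathbf w)=\Pr_Q\big[f_{\mathbf w}(\bar{\mathbf x}^+,\bar p)\le f_{\mathbf w}(\bar{\mathbf x}^-,\bar p)\big].$$
Let $\operatorname{err}(\mathbf w)$ be the frequency of the same event on a validation set of size $m_{\rm val}$. The algorithm returns a vector $\hat{\mathbf w}\in\{\mathbf w_1,\dots,\mathbf w_m\}$ minimizing $\operatorname{err}$, and $A_{\rm test}=1-\operatorname{risk}(\hat{\mathbf w})$. The step from Theorem 1 to $A_{\rm test}$ is the usual online-to-batch conversion (Littlestone, 1989; Cesa-Bianchi et al., 2004), which Keshet et al. also use. We include it to record valid constants.

**Theorem 2** *Let all training and validation examples be drawn independently from $Q$. Suppose that $\|\Delta\boldsymbol\phi_i\|\le R$ for all $i$ almost surely, and let $\kappa=\max\{R^2,1/C\}$. For $0<\delta<1$, with probability at least $1-\delta$, simultaneously for all $\mathbf w^\star$,*
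$$1-A_{\rm test}\ \le\ \frac{\kappa B(\mathbf w^\star)}{m}+\sqrt{\frac{\ln(2/\delta)}{2m}}+\sqrt{\frac{2\ln(2m/\delta)}{m_{\rm val}}}.$$

**Proof** We use the martingale form of the inequality of Hoeffding (1963). If $Y_1,\dots,Y_N\in\{0,1\}$ are adapted to a filtration $(\mathcal F_i)$ and $q_i=\mathbb E[Y_i\mid\mathcal F_{i-1}]$, then each of the two quantities $\pm\frac1N\sum_i(Y_i-q_i)$ exceeds $\epsilon>0$ with probability at most $e^{-2N\epsilon^2}$.

Let $Y_i$ indicate that $f_{\mathbf w_{i-1}}(\bar{\mathbf x}_i^+,\bar p_i)-f_{\mathbf w_{i-1}}(\bar{\mathbf x}_i^-,\bar p_i)\le0$. This difference is at least $\mathbf w_{i-1}\cdot\Delta\boldsymbol\phi_i$, so $\sum_iY_i\le M$. Given the earlier examples, $Y_i$ has mean $\operatorname{risk}(\mathbf w_{i-1})$. Let $k\in\{1,\dots,m\}$ minimize $\operatorname{risk}(\mathbf w_k)$, and note that $\operatorname{risk}(\mathbf w_0)=1$. With probability at least $1-\delta/2$,
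$$\operatorname{risk}(\mathbf w_k)\le\frac1m\sum_{i=1}^m\operatorname{risk}(\mathbf w_{i-1})\le\frac Mm+\sqrt{\frac{\ln(2/\delta)}{2m}}.\tag{A.1}$$

Now condition on $\mathcal S$ and put $\epsilon=\sqrt{\ln(2m/\delta)/(2m_{\rm val})}$. Each of the $m$ inequalities
$$\operatorname{err}(\mathbf w_k)\le\operatorname{risk}(\mathbf w_k)+\epsilon,\qquad \operatorname{risk}(\mathbf w_j)\le\operatorname{err}(\mathbf w_j)+\epsilon\quad(1\le j\le m,\ j\ne k)$$
fails with probability at most $\delta/(2m)$. When all of them hold, the choice of $\hat{\mathbf w}$ gives $\operatorname{risk}(\hat{\mathbf w})\le\operatorname{risk}(\mathbf w_k)+2\epsilon$. Combine this with Eq. (A.1) and Theorem 1(b). None of the events involves $\mathbf w^\star$, so the bound holds for all $\mathbf w^\star$ at once. $\square$

## B A Counterexample

Theorem 2 of Keshet et al. (2009) asserts, for $C\ge1$, $\|\boldsymbol\phi\|\le1/\sqrt2$ and $\mathbf w^\star$ chosen in hindsight, that with probability at least $1-\delta$,
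$$1-A_{\rm test}\le\frac1m\sum_{i=1}^m\ell_i(\mathbf w^\star)+\frac{\|\mathbf w^\star\|^2}{m}+\sqrt{\frac{2\ln(2/\delta)}m}+\sqrt{\frac{2\ln(2m/\delta)}{m_{\rm val}}}.\tag{B.1}$$
This lacks two factors present in our Theorem 2: the factor $\kappa$, and the factor $2C$ on the loss, which still appears in their Eq. (A.8). Neither factor can be dropped.

Take any $C\ge1$, and let $m=m_{\rm val}=10^4$, $\delta=1/2$ and $n=100m$. The two square roots in Eq. (B.1) sum to less than $0.07$. Fix $R\in\{1,\sqrt2\}$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Let $Q$ be uniform on $n$ examples. In the $j$-th example, the positive utterance has feature vector $R\mathbf e_j/2$ and the negative utterance has feature vector $-R\mathbf e_j/2$, for every span. Thus $\|\boldsymbol\phi\|\le1/\sqrt2$.

Let $J$ be the set of indices seen in training. Every iterate is supported on $J$, so it produces a tie on every example outside $J$. Ties count as errors in the definition of $A_{\rm test}$, both here and in the original. Hence $1-A_{\rm test}\ge0.99$ for every sample.

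For $0\le\theta\le1$, the competitor $\mathbf w^\star=(\theta/R)\sum_{j\in J}\mathbf e_j$ satisfies
$$\ell_i(\mathbf w^\star)=1-\theta\quad\text{for all }i,\qquad \|\mathbf w^\star\|^2/m\le\theta^2/R^2 .$$

- With $R=1$ and $\theta=1/2$, the right side of Eq. (B.1) is below $0.82$. Here $\kappa=1$, so the failure is due to the missing factor $2C$.
- With $R=\sqrt2$ and $\theta=1$, the right side is below $0.57$, whatever coefficient multiplies the loss. This failure is due to the missing factor $\kappa=2$.

Finally, train on $m$ distinct examples from this family and take $\theta=1$. Then $M=m$, $B(\mathbf w^\star)=m/R^2$ and $\kappa=R^2$, so Theorem 1(b) holds with equality.

## References

Campolongo, N., Orabona, F., 2020. Temporal variability in implicit online learning. In: Advances in Neural Information Processing Systems 33.

Cesa-Bianchi, N., Conconi, A., Gentile, C., 2004. On the generalization ability of on-line learning algorithms. IEEE Transactions on Information Theory 50 (9), 2050–2057.

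Cesari, T., Colomboni, R., 2026. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644.

Chen, K., Orabona, F., 2023. Implicit interpretation of importance weight aware updates. arXiv:2307.11955.

Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., Singer, Y., 2006. Online passive-aggressive algorithms. Journal of Machine Learning Research 7, 551–585.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30.

Karampatziakis, N., Langford, J., 2011. Online importance weight aware updates. In: Proc. of the Conference on Uncertainty in Artificial Intelligence. arXiv:1011.1576.

Keshet, J., Grangier, D., Bengio, S., 2009. Discriminative keyword spotting. Speech Communication 51, 317–329.

Kwon, J., Mertikopoulos, P., 2017. A continuous-time approach to online optimization. Journal of Dynamics and Games 4. arXiv:1401.6956.

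Littlestone, N., 1989. From on-line to batch learning. In: Proc. of the Second Annual Workshop on Computational Learning Theory.

Orabona, F., Crammer, K., Cesa-Bianchi, N., 2015. A generalized online mirror descent with applications to classification and regression. Machine Learning 99. arXiv:1304.2994.

Shalev-Shwartz, S., Singer, Y., 2007. A primal-dual perspective of online learning algorithms. Machine Learning 69 (2–3), 115–142.
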